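# Near-Optimal Multi-Issue Decompositions of Submodular Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to approximate the Shapley value is to split the agents into disjoint groups of size at most $K$, replace the game by a sum of games on the groups, and solve these exactly. We determine, up to powers of $\log K$, how close to the best such decomposition one can get from value queries to a submodular or supermodular game. A randomized algorithm with running time $2^{O(K)}\mathrm{poly}(n)$ comes within a factor $O(\sqrt K\log^{5/2}K)$ of the least possible worst-case error, whatever the number $n$ of agents. The total error of the resulting Shapley values obeys the same bound. A factor $\Omega(\sqrt K)$ is unavoidable with $2^{o(n/K)}$ queries. If a submodular game also satisfies strong sub-additivity conditional on every coalition, as coverage games do, the factor drops to $O(\log K)$.

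**Keywords:** Coalitional game theory, Shapley value, Submodular functions, Graph partitioning

## 1. INTRODUCTION

When many people contribute labels or features to a learning system, the value of one contribution depends on the others. The Shapley value accounts for this, but computing it exactly takes exponentially many evaluations of the game. If each contributor interacts mostly within a small group, one would like to find the groups and evaluate them separately.

Azari Soufiani, Chickering, Charles and Parkes [3] proposed such a method. They cluster a graph of pairwise similarities and, for strongly sub-additive games, bound the error by the weight of the cut. They do not compare their decomposition with the best one. In fact, even a minimum cut of their graph can lose a factor $\Omega(n)$ (Example 1).

This leaves two questions. Can a nearly optimal decomposition be found when the game is available only through queries? What does strong sub-additivity contribute? We answer the first for all submodular and supermodular games, and the second for a conditional form of the assumption.

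### 1.1 Our Contributions

Let $\mathrm{OPT}_K(v)$ be the least worst-case error with which $v$ can be written as a sum of games on disjoint groups of at most $K$ agents. The minimum is over both the groups and the games.

Our main result (Theorem 3) is a randomized algorithm for submodular or supermodular $v$ with error
$$O(\sqrt K\log^{5/2}K)\cdot\mathrm{OPT}_K(v).$$
The bound applies to the value of every coalition and to the $\ell_1$ error of the Shapley vector. It has no additive term and no dependence on $n$. The running time is $2^{O(K)}\mathrm{poly}(n)$, which is the kind of cost already paid for solving the groups exactly.

The key step (Theorem 2) constructs a new similarity graph from a convex program that evaluates the game along Gaussian random vectors. Small balls in this graph contain few agents. Moreover, *any* two sets with no edge between them can be separated cheaply, however large they are.

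The exponent $1/2$ is optimal (Theorem 4). With $2^{o(n/K)}$ queries, a factor $\Omega(\sqrt K)$ is necessary for monotone submodular games, even if the algorithm may use groups of $n/3$ agents.

Finally, suppose that a submodular game satisfies the third-order inequality of [3] for single agents, conditional on every coalition. Then the factor improves to $O(\log K)$ (Theorem 5). This covers the labels game of [3].

A gap of $\log^{5/2}K$ remains between the general bounds. The lower bound concerns decompositions, and does not restrict other ways of estimating the Shapley value. We do not treat overlapping issues.

### 1.2 Related Work

Exact multi-issue decompositions are due to Conitzer and Sandholm [9]. Bogdanov and Wang [4] learn approximate decompositions into a given number $k$ of groups, under average error. Their general algorithm loses a factor $O(kn^2)$ and an additive term, and does not control group sizes.

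The case $K=1$ is approximate modularity. For arbitrary games, polynomially many queries already lose a factor $\Omega(\sqrt n/\log n)$ in this case [8, 11]. A ratio independent of $n$ therefore needs some assumption on the game.

The closest work is that of Svitkina and Fleischer [20], who show that $\Theta(\sqrt{n/\log n})$ is the right ratio for submodular sparsest cut and bicriteria balanced cut. Our lower bound is a many-group version of their planted cut argument. For explicit graphs, partitions into small pieces were studied by Even et al. [10] and by Lee [16], who obtains ratio $O(\log K)$. We borrow their spreading constraints, and Lee's plan of finding groups of size $2K$ before splitting them exhaustively. The width that we minimize is the *brittleness* introduced by Kwon and Oum [15]. To our knowledge, no approximation ratio independent of $n$ was known for it on general connectivity functions.

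Our comparison lemma is a form of the Slepian and Sudakov–Fernique inequalities; see [19] for supermodular test functions and [1] for a recent use in submodular maximization. We also use the clustering of Linial and Saks [17]. The proof of Theorem 5 reduces the game to a cut problem of the polymatroidal type studied in [6, 7], which we round as in [5, 16].

### 1.3 Outline

Definitions are in §2. In §3 we reduce the problem to choosing a partition. We construct the similarity graph in §4 and partition it in §5. The lower bound is in §6, and §7 treats strongly sub-additive games.

## 2. PRELIMINARY DEFINITIONS

A game on $N=\{1,\dots,n\}$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We access it by queries, whose answers are rationals of polynomial length. For $i\notin S$ write $v(i\mid S)=v(S\cup\{i\})-v(S)$.

The game is *submodular* if $v(i\mid S)$ is nonincreasing in $S$. **We assume this throughout.** Monotonicity is not required. Supermodular (convex) games are handled by passing to $-v$. We take $2\le K\le n$.

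### 2.1 Shapley Value and Decompositions

For an order $\pi$ of the agents, the marginal vector $m^\pi(v)$ has entries $v(i\mid\text{predecessors of }i)$. The Shapley value $Sh(v)$ is its average over all orders. For any game $\epsilon$, put
$$\|\epsilon\|_\infty=\max_S|\epsilon(S)|,\qquad \|\epsilon\|_{\rm var}=\max_\pi\|m^\pi(\epsilon)\|_1 .$$
Both $\|\epsilon\|_\infty$ and $\|Sh(\epsilon)\|_1$ are at most $\|\epsilon\|_{\rm var}$.

**DEFINITION 1.** *A decomposition along a partition $P=\{C_1,\dots,C_m\}$ is a game $w(S)=\sum_k w_k(S\cap C_k)$, where $w_k$ is a game on $C_k$. It is a $K$-decomposition if all $|C_k|\le K$. Let $\mathrm{OPT}_K(v)$ be the minimum of $\|v-w\|_\infty$ over $K$-decompositions.*

By additivity, $Sh(w)$ is the concatenation of the vectors $Sh(w_k)$.

### 2.2 Cuts and Width

The 2-group similarity of [3] is $\mathcal M_2(S,T)=v(S)+v(T)-v(S\cup T)$. The *cut function* of $v$ is
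$$f(S)=\mathcal M_2(S,N\setminus S).$$
It is a *connectivity function*: it is submodular, $f(S)=f(N\setminus S)$, and $f(\emptyset)=0$. Every such function is nonnegative and satisfies
$$f(S\cup T)+f(S\cap T)\le f(S)+f(T),\qquad f(S\setminus T)+f(T\setminus S)\le f(S)+f(T).\tag{1}$$
For disjoint $S,T$, let $\kappa(S,T)=\min\{f(X):S\subseteq X\subseteq N\setminus T\}$. A minimizer can be found in polynomial time [13].

**DEFINITION 2.** *The width $F(P)$ is the maximum of $f(U)$ over all unions $U$ of groups of $P$. Let $P^*$ have the least width among partitions with groups of size at most $K$, and put $F^*=F(P^*)$.*

A *random union* of $P$ includes each group independently with probability $1/2$.

The Lovász extension of a connectivity function $h$ is
$$\hat h(x)=\int_{-\infty}^{\infty}h(\{i:x_i>t\})\,dt,\qquad x\in\mathbb R^N .$$
It is convex and piecewise linear, and can be minimized over explicit linear constraints in polynomial time [13]. By symmetry, $\hat h(tx)=|t|\,\hat h(x)$.

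## 3. FROM PARTITIONS TO DECOMPOSITIONS

We first show that the best error attainable along a partition is its width, up to constant factors.

**LEMMA 1.** *Every decomposition $w$ along $P$ satisfies $F(P)\le3\|v-w\|_\infty$. In particular, $F^*\le3\,\mathrm{OPT}_K(v)$.*

PROOF. If $U$ is a union of groups, then $w(U)+w(N\setminus U)-w(N)=0$. Subtract this from the definition of $f(U)$. □

**EXAMPLE 1.** Take agents $a_1,\dots,a_m,b_1,\dots,b_m$, with $m$ even and $K=2$. All the $a_i$ hold three common items, and each pair $a_i,b_i$ shares one further item of its own. Let $v(S)$ count the distinct items held by $S$. Ignoring the common items shows that $\mathrm{OPT}_2(v)\le3$. However, $\mathcal M_2(\{a_i\},\{a_j\})=3$ and $\mathcal M_2(\{a_i\},\{b_i\})=1$, so a partition of minimum pairwise cut pairs the $a_i$ with one another. Since $f(\{a_1,\dots,a_m\})=m$, every decomposition along it has error at least $m/3$.

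For the converse of Lemma 1, we evaluate each group in the presence of a random union of the others. The resulting payoffs are the coalition-structure value of [2].

**THEOREM 1.** *Let $U$ be a random union of $P$, and let $\bar w$ be the decomposition with*
$$\bar w_k(X)=\mathbb E\big[v(X\cup(U\setminus C_k))-v(U\setminus C_k)\big].$$
*Then $\|v-\bar w\|_{\rm var}\le2F(P)$. Replacing the expectation by an average of $O(n^3)$ samples gives submodular games $w_k$ such that $\|v-w\|_{\rm var}\le3F(P)$ with probability at least $0.99$.*

PROOF. Fix an order $\pi$ and an agent $i\in C_k$. Let $B$ be the set of predecessors of $i$, and put $X=B\cap C_k$. Of the sets $U$ and $N\setminus U$, let $V_i$ contain $i$ and let $W_i$ be the other. Define
$$u_i=v(i\mid B\cap V_i),\qquad l_i=v(i\mid B\cup W_i).$$
Submodularity gives $l_i\le m^\pi(v)_i\le u_i$. Both $V_i\setminus C_k$ and $W_i$ are distributed as $U\setminus C_k$, so
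$$m^\pi(\bar w)_i=\mathbb E\,v(i\mid X\cup(V_i\setminus C_k))\le\mathbb E\,u_i,\qquad m^\pi(\bar w)_i=\mathbb E\,v(i\mid X\cup W_i)\ge\mathbb E\,l_i .$$
Thus $|m^\pi(v-\bar w)_i|\le\mathbb E(u_i-l_i)$. Telescoping on each side of the cut gives
$$\sum_iu_i=v(U)+v(N\setminus U),\qquad\sum_il_i=2v(N)-v(U)-v(N\setminus U).\tag{2}$$
The difference is $2f(U)\le2F(P)$, which proves the first claim.

For the second, $v(i\mid X\cup(U\setminus C_k))$ always lies between $v(i\mid X\cup(N\setminus C_k))$ and $v(i\mid X)$. These endpoints are $l_i$ and $u_i$ for the union $C_k$, so by (2) they differ by at most $2F(P)$. By Hoeffding's inequality and a union bound over at most $n2^n$ pairs $(i,X)$, $O(n^3)$ samples estimate every marginal of $\bar w$ within $F(P)/n$. Each sampled game is submodular, and so is their average. □

The next lemma shows that groups of size $2K$ are good enough.

**LEMMA 2.** *Given a partition $Q$ with groups of size at most $2K$, in time $2^{O(K)}\mathrm{poly}(n)$ we can find a partition $Q'$ with groups of size at most $K$ such that $F(Q')\le2F^*+27F(Q)$ with probability at least $0.99$.*

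PROOF. Apply Theorem 1 to $Q$, obtaining $w$. Its cut function is $f_w(S)=\sum_{C\in Q}f_C(S\cap C)$, where $f_C$ is a connectivity function on $C$. Also $|f-f_w|\le9F(Q)$.

Split each $C$ into three possibly empty pieces of size at most $K$, minimizing by exhaustive search the largest value of $f_C$ on a piece. Call this value $F_C$. A union of pieces of $C$ is a piece or the complement of one, or is $\emptyset$ or $C$. Hence the resulting partition satisfies
$$F(Q')\le\sum_CF_C+9F(Q).$$

To bound $F_C$, intersect $C$ with the groups of $P^*$, and merge two pieces whenever their total size is at most $K$. At most three pieces remain. Each has the form $Y\cap C$, where $Y$ is a union of groups of $P^*$.

We now use the sampling argument of [12]. If $U$ is a random union of $P^*$, then so is $U'=U\triangle Y$, and $Y=(U\setminus U')\cup(U'\setminus U)$. By (1),
$$f_C(Y\cap C)\le f_C(U\cap C)+f_C(U'\cap C).$$
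Taking expectations gives $F_C\le2\,\mathbb Ef_C(U\cap C)$. Therefore $\sum_CF_C\le2\,\mathbb Ef_w(U)\le2F^*+18F(Q)$. □

## 4. CONSTRUCTING THE SIMILARITY GRAPH

We represent agent $i$ by the row $a_i$ of a matrix $A$, and join agents whose rows are close. Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^N$.

### 4.1 Two Comparison Lemmas

The first lemma lets one Gaussian average control all Lipschitz functions of the rows.

**LEMMA 3.** *Let $h$ be a connectivity function. If $|\varphi_i-\varphi_j|\le\|a_i-a_j\|_2$ for all $i,j$, then*
$$\mathbb E\,\hat h(A\xi)\ge\sqrt{2/\pi}\;\hat h(\varphi).$$

PROOF. The function $\hat h$ is Lipschitz and is unchanged by adding a constant to all coordinates. Applying submodularity to level sets gives $\hat h(x\vee y)+\hat h(x\wedge y)\le\hat h(x)+\hat h(y)$.

Let $\Psi$ be the convolution of $\hat h$ with a smooth, compactly supported density. It inherits these properties, so its bounded second derivatives satisfy $\Psi_{ij}\le0$ for $i\ne j$ and $\sum_j\Psi_{ij}=0$.

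Let $\zeta$ be an independent standard Gaussian, and put $Z_t=\sqrt t\,A\xi+\sqrt{1-t}\,\zeta\varphi$. Gaussian integration by parts gives
$$\begin{aligned}\frac d{dt}\mathbb E\Psi(Z_t)&=\frac12\sum_{i,j}\big(\langle a_i,a_j\rangle-\varphi_i\varphi_j\big)\,\mathbb E\Psi_{ij}(Z_t)\\&=-\frac12\sum_{i<j}\big(\|a_i-a_j\|_2^2-(\varphi_i-\varphi_j)^2\big)\,\mathbb E\Psi_{ij}(Z_t)\ \ge0 .\end{aligned}$$
Shrinking the support of the density yields $\mathbb E\hat h(A\xi)\ge\mathbb E\hat h(\zeta\varphi)=\mathbb E|\zeta|\;\hat h(\varphi)$. □

Using Lemma 3 with $h=f$ would cost a factor depending on $n$, since $\hat f$ can be dominated by a few extreme coordinates. We will instead clip the coordinates. The second lemma shows that each minimum cut has a certificate that tolerates such changes. We write $c(Y)=\sum_{i\in Y}c_i$.

**LEMMA 4.** *Let $S,T$ be disjoint, and put $\kappa=\kappa(S,T)$. There are a connectivity function $h\le f$ and weights $c_i\ge0$ with $c(N)=2\kappa$ such that:*

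1. *$h(Y)\ge\kappa$ whenever $S\subseteq Y\subseteq N\setminus T$;*
2. *$|\hat h(x)-\hat h(y)|\le\sum_ic_i|x_i-y_i|$ for all $x,y$.*

PROOF. On subsets of $S$, the function $Y\mapsto\kappa(Y,T)$ is nondecreasing and vanishes at $\emptyset$. It is also submodular, as one sees by taking the union and intersection of minimizers. Define $c$ on $S$ to be any of its marginal vectors. Then $c\ge0$, $c(S)=\kappa$, and $c(Y)\le\kappa(Y,T)$ for $Y\subseteq S$. Define $c$ on $T$ in the same way from $Y\mapsto\kappa(S,Y)$, and put $c=0$ elsewhere.

Let $X^*$ attain $\kappa(S,T)$. For every $X\subseteq N$,
$$\begin{aligned}f(X)+\kappa&\ge f(X\cap X^*)+f(X\cup X^*)\\&\ge\kappa(S\cap X,T)+\kappa(S,T\setminus X)\\&\ge2\kappa-c(S\setminus X)-c(T\cap X).\end{aligned}\tag{3}$$

Set $h(Y)=\min_X\{f(X)+c(X\triangle Y)\}$. This function is symmetric, is at most $f$, and vanishes at $\emptyset$. The expression being minimized is submodular in the pair $(X,Y)$, so $h$ is submodular.

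If $S\subseteq Y\subseteq N\setminus T$, then $X\triangle Y$ contains $S\setminus X$ and $T\cap X$, and (3) gives the first property. The second follows by integrating $|h(Y)-h(Y')|\le c(Y\triangle Y')$ over level sets. □

### 4.2 The Convex Program

Fix an integer $R\ge1$, and put
$$\gamma=\frac1{2R},\qquad\delta=\frac\gamma{16},\qquad\tau=\sqrt{2K\ln(64R\sqrt K)} .$$
Let $\mathcal A$ be the set of matrices in $[0,1]^{N\times N}$ with unit diagonal and row sums at most $K$. Their rows have Euclidean norm at most $\sqrt K$.

Draw independent copies $\xi^1,\dots,\xi^s$ of $\xi$, where $s$ is a sufficiently large constant times $Kn^2R^2\log(nR)$. Solve the following program in the variables $A\in\mathcal A$ and $x^1,\dots,x^s\in\mathbb R^N$:
$$\min\ \frac1s\sum_{p=1}^s\hat f(x^p)\qquad\text{subject to}\qquad\frac1s\sum_{p=1}^s|x_i^p-(A\xi^p)_i|\le\delta\quad\text{for all }i.\tag{4}$$
The *similarity graph* $G$ joins distinct agents $i,j$ when $\|a_i-a_j\|_2<\gamma$ in the optimal solution.

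**THEOREM 2.** *The graph $G$ can be computed in time $\mathrm{poly}(n,R)$, and has the following properties.*

*(a) Every ball of radius $R$ in $G$ contains at most $2K$ agents.*

*(b) With probability at least $0.99$, all disjoint sets $S,T$ with no edge between them satisfy $\kappa(S,T)\le8R\tau F^*$.*

PROOF. The program is convex and of polynomial size. If $j$ is within $R$ steps of $i$, then $\|a_i-a_j\|_2\le1/2$, so $A_{ij}\ge A_{jj}-1/2=1/2$. The bound on row sums gives (a). We prove (b) in three steps.

*The optimum is small.* Let $A^*_{ij}$ be $1$ if $i,j$ share a group of $P^*$, and $0$ otherwise. Let $x^p$ be $A^*\xi^p$ with its coordinates clipped to $[-\tau,\tau]$. Its level sets are unions of groups, so $\hat f(x^p)\le2\tau F^*$.

Each coordinate $g$ of $A^*\xi$ is a centered Gaussian of variance at most $K$. Its expected clipping error is at most
$$\mathbb E\big[|g|\,\mathbf 1_{|g|>\tau}\big]\le\sqrt K\,e^{-\tau^2/(2K)}=\delta/2 .$$
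By Chebyshev's inequality, with probability at least $0.999$ all $n$ empirical errors are at most $3\delta/4$. The optimum of (4) is then at most $2\tau F^*$.

*The sample is representative.* For each of the at most $3^n$ disjoint pairs $(S,T)$, fix $h$, $c$ and $\kappa$ from Lemma 4. We claim that with probability at least $0.998$, for all pairs and all $A\in\mathcal A$,
$$\mathbb E\,\hat h(A\xi)\le\frac1s\sum_p\hat h(A\xi^p)+2\delta\kappa.\tag{5}$$

Round the entries of $A$ down to multiples of $1/q$, where $q=3n/\delta$. The result $A'$ lies in $\mathcal A$, and
$$|\hat h(A\xi)-\hat h(A'\xi)|\le2\kappa\|\xi\|_1/q .$$
We have $\mathbb E\|\xi\|_1<0.8n$, and the sample average of $\|\xi^p\|_1$ is at most $n$ with probability at least $0.999$. So rounding changes the expectation and the sample average in (5) by at most $2\delta\kappa/3$ each.

For fixed $A'$, the sample average is a $2\kappa\sqrt{K/s}$-Lipschitz function of the $sn$ Gaussian variables. By Gaussian concentration, it falls more than $2\delta\kappa/3$ below its mean with probability at most $\exp(-s\delta^2/(18K))$. A union bound over $3^n(q+1)^{n^2}$ choices proves the claim.

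*Non-adjacent sets have a small cut.* Let $S,T$ be disjoint with no edge between them. We may assume both are nonempty, since otherwise $\kappa=0$. Put
$$\varphi_i=\min\Big\{\gamma,\ \min_{j\in T}\|a_i-a_j\|_2\Big\}.$$
This vector satisfies the hypothesis of Lemma 3, equals $\gamma$ on $S$, and vanishes on $T$. By Lemma 4(1), $\hat h(\varphi)\ge\gamma\kappa$. Applying Lemma 3, then (5), then Lemma 4(2) with the constraints of (4), and finally $h\le f$, we get
$$\sqrt{2/\pi}\,\gamma\kappa\le\mathbb E\hat h(A\xi)\le\frac1s\sum_p\hat h(x^p)+4\delta\kappa\le2\tau F^*+\frac{\gamma\kappa}4 .$$
Hence $\kappa\le4\tau F^*/\gamma=8R\tau F^*$.

For a finite-precision implementation, round the $\xi^p$ so that each $(A\xi^p)_i$ moves by at most $\delta/10$. The first and third steps leave room for this error. □

## 5. PARTITIONING THE GRAPH

From now on, put
$$L=\lceil\log_2(4K)\rceil,\qquad R=6L,\qquad r=\lceil\log_{4/3}(2eK)\rceil .$$
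We use the algorithmic local lemma [18]. Suppose that each of $n$ bad events depends on independent random variables, has probability at most $p$, and shares variables with at most $d$ others. If $ep(d+1)\le1$, repeated resampling avoids all of them after an expected $O(n)$ steps.

**LEMMA 5.** *If $G$ has property (a), then in expected polynomial time we can find $r$ families of sets, called cores, that together cover $N$. Each core lies within distance $3L-3$ of some agent, and distinct cores of one family are at distance at least $4$.*

PROOF. Let $G'$ join agents at distance at most $3$ in $G$, and let $d'$ be its metric. Its balls of radius $2L$ contain at most $2K$ agents.

We generate each family independently, following [17]. Every agent $k$ draws an integer $\rho'_k\ge0$ with $\Pr[\rho'_k\ge j]=2^{-j}$, and sets $\rho_k=\min(\rho'_k,L)$. The *center* of $i$ is the least $k$ with $d'(i,k)\le\rho_k$. Agent $i$ is *kept* if this inequality is strict. A core consists of the kept agents with a given center.

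If two kept agents are adjacent in $G'$, the center of each reaches the other, so their centers coincide. This gives the separation. The bound on the radius is immediate.

Only agents within $d'$-distance $L$ of $i$ affect whether $i$ is kept. If these agents used their untruncated radii, then by memorylessness the least one reaching $i$ would reach it strictly with probability $1/2$. Truncation changes one of their radii with probability at most $2K\cdot2^{-L-1}\le1/4$. So $i$ is kept with probability at least $1/4$.

The event that $i$ is kept in no family has probability at most $(3/4)^r\le1/(2eK)$. It shares variables with at most $2K-1$ other such events, so the local lemma applies. □

The cores themselves may have expensive boundaries. We correct them with one minimum cut per family.

**LEMMA 6.** *Suppose that $G$ has property (a), and that $\kappa(S,T)\le\beta$ for all disjoint $S,T$ with no edge between them. Then in expected polynomial time we can find a partition $Q$ with groups of size at most $2K$ and $F(Q)\le3r\beta$.*

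PROOF. For a core $D$, let $D^+$ be $D$ together with its neighbors. Then $|D^+|\le2K$ by (a). Within one family, the sets $D^+$ are disjoint and have no edges between them.

For family $\ell$, let $B_\ell$ minimize $f$ subject to $\bigcup D\subseteq B_\ell\subseteq\bigcup D^+$, where the unions run over that family. No edge joins $\bigcup D$ to the complement of $\bigcup D^+$, so $f(B_\ell)\le\beta$. The sets $B_\ell$ cover $N$. Let $Q$ consist of the nonempty sets
$$(B_\ell\cap D^+)\setminus(B_1\cup\dots\cup B_{\ell-1}),\qquad D\text{ a core of family }\ell .$$

Let $U$ be any union of groups. In family $\ell$, call $D^+$ *selected* if its group is contained in $U$. By hypothesis, there is a set $X_\ell$ with $f(X_\ell)\le\beta$ that contains the selected sets $D^+$ and avoids the others. Define $U_{r+1}=\emptyset$ and
$$U_\ell=(B_\ell\cap X_\ell)\cup(U_{\ell+1}\setminus B_\ell).$$
If $\ell$ is the first index with $i\in B_\ell$, then $i\in U_1$ exactly when $i\in X_\ell$, that is, exactly when $i\in U$. So $U_1=U$. By (1), $f(U_\ell)\le3\beta+f(U_{\ell+1})$, and therefore $f(U)\le3r\beta$. □

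---

**Algorithm 1.** Decomposition by Gaussian similarity.

**Input:** query access to $v$, and a group size $K$.

1. Solve (4) with $R=6L$ and form $G$.
2. Compute $Q$ by Lemmas 5 and 6.
3. Split its groups by Lemma 2, obtaining $Q'$.
4. Compute the games $w_k$ along $Q'$ by Theorem 1.
5. **Return** $w$ and the concatenation of the vectors $Sh(w_k)$.

---

**THEOREM 3.** *Let $v$ be submodular or supermodular. In time $2^{O(K)}\mathrm{poly}(n)$, Algorithm 1 returns a $K$-decomposition $w$ such that, with probability at least $0.9$,*
$$\max\big\{\|v-w\|_\infty,\ \|Sh(v)-Sh(w)\|_1\big\}\le\|v-w\|_{\rm var}\le O(\sqrt K\log^{5/2}K)\cdot\mathrm{OPT}_K(v).$$
*If groups of size $2K$ are allowed, a partition supporting the same guarantee is found in time $\mathrm{poly}(n)$.*

PROOF. Theorem 2 and Lemma 6 give $F(Q)\le24rR\tau F^*$. Here $r,R=O(\log K)$ and $\tau=O(\sqrt{K\log K})$. By Lemma 2, Theorem 1 and Lemma 1,
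$$\|v-w\|_{\rm var}\le3(2+648\,rR\tau)F^*\le9(2+648\,rR\tau)\,\mathrm{OPT}_K(v).$$
We stop the resampling after 100 times its expected number of steps. The total failure probability is then at most $0.04$. For the last claim, omit step 3; steps 1 and 2 take polynomial time. □

Any connectivity function can itself be taken as the game, and its cut function is then twice the function. The same proof gives the following.

**COROLLARY 1.** *For any connectivity function given by an oracle, a partition whose width is within $O(\sqrt K\log^{5/2}K)$ of the $K$-brittleness [15], with groups of size at most $K$, can be found in time $2^{O(K)}\mathrm{poly}(n)$ with probability at least $0.9$.*

## 6. A LOWER BOUND

We hide a good partition inside a game that looks symmetric on almost every query.

**THEOREM 4.** *Let $K$ divide $n$, with $n\ge3K$. Consider a randomized algorithm that makes at most $q$ queries and outputs a decomposition $w$ with groups of size at most $n/3$. There is a monotone submodular game $v$ with $\mathrm{OPT}_K(v)\le n/\sqrt K$ on which*
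$$\Pr\big[\|v-w\|_\infty\ge2n/9\big]\ge1-(q+1)e^{-n/(32K)} .$$

PROOF. Let $P$ be a partition into groups of size $K$, and put $\lambda=\lfloor n/\sqrt K\rfloor$. Define
$$f_0(S)=\min\{|S|,n-|S|\},\qquad u_P(S)=\sum_{C\in P}\min\{|S\cap C|,|C\setminus S|\},\qquad f_P=\min\{f_0,\lambda+u_P\}.$$
Note that $u_P(S)$ is the distance from $S$ to the nearest union of groups, and $u_P\le f_0$. It follows that
$$f_P(S)=\min_X\big\{\lambda\,\mathbf 1_{X\ne\emptyset,N}+|S\triangle X|\big\},$$
where $X$ ranges over unions of groups. These unions form a lattice, and the expression is submodular in $(X,S)$. So $f_P$ is a connectivity function with marginals in $[-1,1]$.

Hence $v_P(S)=f_P(S)+|S|$ is monotone and submodular, with cut function $2f_P$. It is within $\lambda$ of the $K$-decomposition $u_P(S)+|S|$.

Fix $S$, and form $P$ by cutting a uniformly random order into blocks. By the triangle inequality,
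$$f_0(S)-u_P(S)=\sum_C\Big||S\cap C|-\frac K2\Big|-\Big||S|-\frac n2\Big|\ \le\ Z:=\sum_C\Big||S\cap C|-\frac{K|S|}n\Big| .$$
Each $|S\cap C|$ is hypergeometric with variance at most $K/4$, so $\mathbb EZ\le n/(2\sqrt K)$. Exchanging two agents changes $Z$ by at most $2$. Azuma's inequality, applied while revealing the order, gives
$$\Pr[Z>n/\sqrt K]\le e^{-n/(32K)} .$$
Since $f_0-u_P$ is an integer, $f_P(S)=f_0(S)$ except with this probability.

Fix the random bits of the algorithm and run it on $f_0(S)+|S|$. Its output has a union of groups $U$ with $n/3\le|U|\le2n/3$. With the stated probability over $P$, the functions $f_P$ and $f_0$ agree on $U$ and on all queries. The algorithm then gives the same output on $v_P$, where its partition has width at least $2f_0(U)\ge2n/3$. Lemma 1 bounds the error from below by $2n/9$. Averaging over the random bits and then choosing $P$ completes the proof. □

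For example, when $K\le n^{1/3}$, no algorithm with $2^{O(K)}\mathrm{poly}(n)$ queries achieves ratio $o(\sqrt K)$.

## 7. STRONGLY SUB-ADDITIVE GAMES

Strong sub-additivity in [3] requires the 3-group similarity $\mathcal M_3$ to be nonnegative. On single agents,
$$\mathcal M_3(i,j,k)=v(i)+v(j)+v(k)-v(ij)-v(ik)-v(jk)+v(ijk).$$
We require this inequality in every context.

**DEFINITION 3.** *A submodular game is conditionally strongly sub-additive if, for every $Z$ and all distinct $i,j,k\notin Z$, we have $\mathcal M_3(i,j,k)\ge0$ in the game $S\mapsto v(S\cup Z)-v(Z)$.*

This property is also known as second-order supermodularity [14]. It holds in the labels game $v(S)=|\bigcup_{i\in S}B_i|$, where the quantity in question counts the items held by all of $i,j,k$ and by nobody in $Z$.

Under this assumption, the width is equivalent to a sum of one monotone submodular cost per agent. Write $P(i)$ for the group of $i$, and for $T\subseteq N\setminus\{i\}$ put
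$$g_i(T)=v(i\mid\{1,\dots,i-1\})-v(i\mid\{1,\dots,i-1\}\cup T),\qquad D(P)=\sum_ig_i(N\setminus P(i)).$$

**LEMMA 7.** *If $v$ is conditionally strongly sub-additive, then each $g_i$ is nondecreasing and submodular, and $F(P)\le D(P)\le2F(P)$.*

PROOF. Monotonicity follows from the submodularity of $v$. Every second difference of $g_i$ is zero or the negative of a conditional $\mathcal M_3$, so $g_i$ is submodular.

For a set $U$, let $V_i$ and $W_i$ be the sides of the cut that do and do not contain $i$. The second identity in (2), for the order $1,\dots,n$, gives
$$\sum_ig_i(W_i)=v(N)-\big(2v(N)-v(U)-v(N\setminus U)\big)=f(U).$$
If $U$ is a union of groups, then $W_i\subseteq N\setminus P(i)$, so $f(U)\le D(P)$.

If $U$ is a random union, then $W_i$ and $V_i\setminus P(i)$ have the same distribution, and their union is $N\setminus P(i)$. Sub-additivity of $g_i$ gives $D(P)\le2\,\mathbb Ef(U)\le2F(P)$. □

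**THEOREM 5.** *For conditionally strongly sub-additive games, there is an algorithm with the guarantees of Theorem 3 and ratio $O(\log K)$.*

PROOF. Minimize
$$\Lambda(d)=\sum_i\int_0^\infty g_i(\{j:d(i,j)>t\})\,dt$$
over pseudometrics $d\le1$ such that $\sum_j(1-d(i,j))\le K$ for all $i$. By Lemma 7, the objective is a sum of Lovász extensions of submodular functions, so this takes polynomial time. The $0/1$ metric of $P^*$ is feasible, and hence the optimum satisfies $\Lambda(d)\le D(P^*)\le2F^*$. Balls of radius $1/2$ contain at most $2K$ agents.

We round as in [5]. Choose $\rho$ uniformly from $[1/8,1/4]$, and independently order the agents at random. Assign each agent to the first agent within distance $\rho$ of it. The resulting partition $Q$ has groups of size at most $2K$.

Let $t_i$ be the distance from $i$ to $N\setminus Q(i)$, or $\infty$ if that set is empty. We claim that for all $t\ge0$,
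$$\Pr[t_i\le t]\le\alpha t,\qquad\alpha=16(1+\ln(2K)).\tag{6}$$
We may assume $t\le1/8$. Let $k$ be the first agent in the order with $d(i,k)\le\rho+t$. If $d(i,k)\le\rho-t$, every agent within distance $t$ of $i$ is assigned to $k$, so $t_i>t$.

Otherwise, list the agents within distance $3/8$ of $i$ by increasing distance, and suppose $k$ is in position $\ell\le2K$. Then $|\rho-d(i,k)|\le t$, and $k$ precedes the first $\ell-1$ listed agents in the random order. For a given $\ell$, these independent events have probabilities at most $16t$ and $1/\ell$. Summing over $\ell$ proves (6).

The function $\Gamma_i(t)=g_i(\{j\ne i:d(i,j)\ge t\})$ is nonincreasing, and $g_i(N\setminus Q(i))\le\Gamma_i(t_i)$. For $y\ge0$, let $s_y$ be the length of the interval $\{t\ge0:\Gamma_i(t)>y\}$. By (6),
$$\mathbb E\,\Gamma_i(t_i)\le\int_0^\infty\Pr[t_i\le s_y]\,dy\le\alpha\int_0^\infty\Gamma_i(t)\,dt .$$
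Summing over $i$ gives $\mathbb EF(Q)\le\mathbb ED(Q)\le2\alpha F^*$. By Markov's inequality, $F(Q)\le200\alpha F^*$ with probability at least $0.99$. Steps 3–5 of Algorithm 1 and Lemma 1 complete the proof. □

## 8. REFERENCES

[1] M. Adamczyk, R. Ueltzen, and J. Vondrák. Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.

[2] J. M. Alonso-Meijide and M. G. Fiestras-Janeiro. Modification of the Banzhaf value for games with a coalition structure. *Annals of Operations Research*, 109, 2002.

[3] H. Azari Soufiani, D. M. Chickering, D. X. Charles, and D. C. Parkes. Approximating the Shapley value via multi-issue decompositions. In *AAMAS*, 2014.

[4] A. Bogdanov and B. Wang. Learning and testing variable partitions. In *ITCS*, 2020.

[5] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2), 2005.

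[6] C. Chekuri, S. Kannan, A. Raja, and P. Viswanath. Multicommodity flows and cuts in polymatroidal networks. *SIAM Journal on Computing*, 44(4), 2015.

[7] A. Chen, L. Orecchia, and E. Tani. Submodular hypergraph partitioning: metric relaxations and fast algorithms via an improved cut-matching game. arXiv:2301.08920, 2023.

[8] F. Chierichetti, A. Das, A. Dasgupta, and R. Kumar. Approximate modularity. In *FOCS*, 2015.

[9] V. Conitzer and T. Sandholm. Computing Shapley values, manipulating value division schemes, and checking core membership in multi-issue domains. In *AAAI*, 2004.

[10] G. Even, J. Naor, S. Rao, and B. Schieber. Fast approximate graph partitioning algorithms. *SIAM Journal on Computing*, 28(6), 1999.

[11] U. Feige, M. Feldman, and I. Talgam-Cohen. Approximate modularity revisited. In *STOC*, 2017.

[12] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

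[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] N. Korula, V. Mirrokni, and M. Zadimoghaddam. Online submodular welfare maximization: greedy beats 1/2 in random order. In *STOC*, 2015.

[15] O. Kwon and S. Oum. Scattered classes of graphs. *SIAM Journal on Discrete Mathematics*, 34(1), 2020.

[16] E. Lee. Partitioning a graph into small pieces with applications to path transversal. In *SODA*, 2017.

[17] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13(4), 1993.

[18] R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2), 2010.

[19] A. Müller and M. Scarsini. Some remarks on the supermodular order. *Journal of Multivariate Analysis*, 73(1), 2000.

[20] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.
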